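# A Fourth-Root Law for Distributional Difference-in-Differences with Panel Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee, Li and Xue (2026) test for a treatment effect in the optimal transport Difference-in-Differences model using paired observations, and detect location shifts of order $n^{-1/2}$. We determine how much the pairing can improve this rate. We assume that the four marginal densities are bounded above and below on $[0,1]$, with no smoothness, and that Spearman's correlation between the periods is at least $\varrho\ge0$ in both groups. If $1-\varrho\ge n^{-2}\log^6n$, the minimax detection boundary has exact order
$$\frac{(1-\varrho)^{1/4}}{\sqrt{n\log\{e/(1-\varrho)\}}},$$
both in the 1-Wasserstein distance and in the maximum mean discrepancy of any fixed, smooth, nonconstant kernel. For effects of one sign the order is instead $\sqrt{(1-\varrho)/n}$. For $\varrho$ still closer to one, we find the one-sign boundary up to constants and the general boundary within a factor $\log^2n$. Both have order $n^{-2}$ at $\varrho=1$. The fourth-root rate is attained by extrapolating over subsample sizes. The plug-in kernel statistic does not attain it uniformly with any nonrandom critical value.

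## 1 Introduction

Difference-in-Differences (DiD) compares the change in a treated group with the change in a control group. Following the same units in both periods makes the comparison more precise. If the two outcomes of a unit have equal variance and correlation $\varrho$, the classical estimator has standard error proportional to $\sqrt{(1-\varrho)/n}$. This square-root law is the usual argument for collecting a panel.

Distributional DiD replaces the common trend by a common map. In the Changes-in-Changes model of Athey and Imbens (2006), recast through optimal transport by Torous, Gunsilius and Rigollet (2024), the control laws $\mu_0,\mu_1$ determine a monotone drift $d$. Applied to the treated baseline $\mu_0^*$, the drift gives the counterfactual law $\tilde\mu_1=d_\#\mu_0^*$. The hypothesis of no effect on the treated post-period law $\mu_1^*$ is
$$H_0:\ \mu_1^*=\tilde\mu_1 .$$

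Bhattacharjee, Li and Xue (2026), henceforth BLX, test $H_0$ from paired data with a plug-in maximum mean discrepancy (MMD). They derive its weighted chi-square limit and a detection boundary of $n^{-1/2}$ for location shifts. They also give a finite-sample bound of the same order, whose only distributional condition is a density lower bound. Neither rate reflects the pairing. Yet their limiting covariance operator vanishes when all units keep their ranks, and its size is governed by the square-root law. This raises a question:

> *How small an effect can any valid test detect when ranks are persistent, and does the square-root law extend from shifts to general effects?*

The closest earlier results concern a fixed data-generating law. Athey and Imbens (2006) prove root-$n$ normality, including for panels, and Chhor et al. (2026) weaken the regularity conditions for the plug-in estimator. Since $H_0$ says that two ROC curves coincide, the paired ROC tests of DeLong, DeLong and Clarke-Pearson (1988) and Venkatraman and Begg (1996) also address it. Collier (2012) studies minimax testing of two curves up to a single unknown shift. We know of no earlier minimax bound for $H_0$ in terms of serial dependence. We obtain four results, all for scalar outcomes with densities bounded above and below.

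First, general effects obey a fourth-root law. The bounds match up to constants, including the logarithm, whenever $1-\varrho\ge n^{-2}\log^6n$.

Second, effects of one sign obey the square-root law in this range. Power against shifts can therefore overstate the sensitivity of an omnibus test by a factor as large as $n^{1/2-o(1)}$.

Third, one test is valid under arbitrary serial dependence and attains the fourth-root rate without knowing $\varrho$, provided that $1-\varrho\ge n^{-2+\delta}$ for a fixed $\delta>0$.

Fourth, let $\varrho\to1$ with $n^2(1-\varrho)\to\infty$. Then the plug-in statistic misses the optimal rate with every valid nonrandom critical value, and its chi-square calibration has worst-case size tending to one.

Several of our tools have a history. Logarithmic gains from polynomial approximation go back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011), Jiao, Han and Weissman (2018), and Wu and Yang (2019). Combining subsample estimates is the generalized jackknife of Schucany, Gray and Owen (1971). That random shifts hide high frequencies is familiar from shifted-curve models (Bigot and Gadat, 2010). Here the shifts are local, and they are a nuisance parameter under $H_0$ itself.

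Section 2 sets up the problem, Section 3 states the results, and Section 4 concludes. All proofs are in the supplement that follows.

## 2 Problem Formulation

We observe $n$ i.i.d. control pairs $(Y_0,Y_1)$ and, independently, $n$ i.i.d. treated pairs $(Y_0^*,Y_1^*)$. The marginal laws $\mu_0,\mu_1,\mu_0^*,\mu_1^*$ have distribution functions $F_0,F_1,F_0^*,F_1^*$. Put
$$d=F_1^{-1}\circ F_0,\qquad d^*=(F_1^*)^{-1}\circ F_0^*,$$
so that $H_0$ reads $d=d^*$. The within-group ranks are $U_t=F_t(Y_t)$ and $U_t^*=F_t^*(Y_t^*)$.

**Assumption 1.** The four marginals have densities on $[0,1]$ with values in $[1/L,L]$, where $L>1$ is fixed.

**Assumption 2.** $\mathbb E(U_1-U_0)^2\le\sigma^2$ and $\mathbb E(U_1^*-U_0^*)^2\le\sigma^2$, where $\sigma\in[0,1]$.

Let $\mathcal P(\sigma)$ be the set of laws satisfying both assumptions. Spearman's correlation equals $1-6\,\mathbb E(U_1-U_0)^2$, so Assumption 2 bounds it below by $\varrho=1-6\sigma^2$. The class $\mathcal P(1)$ allows arbitrary serial dependence, and $\mathcal P(0)$ is rank invariance.

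**Assumption 3.** The kernel $\kappa$, with reproducing kernel Hilbert space $\mathcal H$, is fixed. The map $y\mapsto\kappa(\cdot,y)\in\mathcal H$ is nonconstant and twice continuously differentiable on $[0,1]$.

We measure the effect by either of
$$\mathrm{MMD}=\sup_{\|g\|_{\mathcal H}\le1}\int g\,\mathrm d(\mu_1^*-\tilde\mu_1),\qquad W=W_1(\mu_1^*,\tilde\mu_1)=\int|d^*-d|\,\mathrm d\mu_0^* .$$
The effect has *one sign* if $d^*\ge d$ everywhere or $d^*\le d$ everywhere. This is the counterpart, on a fixed support, of the location shifts of BLX.

**Definition 2.1.** Fix $\alpha\in(0,1/2)$ and $D\in\{\mathrm{MMD},W\}$. The *detection boundary* $\varepsilon_n(\sigma)$ is the infimum of those $\varepsilon$ for which some test has

- level $\alpha$ at every null law in $\mathcal P(\sigma)$, and
- power at least $1-\alpha$ at every law in $\mathcal P(\sigma)$ with $D\ge\varepsilon$.

We write $\varepsilon_n^+(\sigma)$ when power is required only against effects of one sign.

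Throughout, $\ell=\log(e/\sigma)$, and terms containing $\sigma$ are zero at $\sigma=0$. The positive constants $c,C,n_0$ depend only on $L,\alpha,\kappa$ and on any subscript shown.

## 3 Detection Boundaries

### 3.1 General effects

**Theorem 3.1 (Fourth-root law).** *Under Assumptions 1–3, for either choice of $D$, all $n\ge n_0$ and all $\sigma\in[0,1]$,*
$$c\left[\min\Big\{\frac{\sigma}{\ell^2},\sqrt{\frac{\sigma}{n\ell}}\Big\}+\frac1{n^2}\right]\le\varepsilon_n(\sigma)\le C\left[\min\Big\{\sigma,\sqrt{\frac{\sigma}{n\ell}}\Big\}+\frac1{n^2}\right].$$
*In particular, $\varepsilon_n(\sigma)\asymp\sqrt{\sigma/(n\ell)}$ when $n\sigma\gtrsim\ell^3$, and $\varepsilon_n(\sigma)\asymp n^{-2}$ when $\sigma\le n^{-2}$. Elsewhere the bounds differ by at most a factor $C\log^2n$.*

To see where the rate comes from, note that about $n\sigma$ units may cross a given rank. The two periods can then be aligned locally only to within $\sqrt{\sigma/n}$. The lower bound hides the effect in the phase of an oscillation on a slightly finer scale. Pooling $1/\sigma$ separate neighborhoods improves the resolution only by the factor $\sqrt\ell$.

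### 3.2 Effects of one sign

**Theorem 3.2 (Square-root law).** *Under Assumptions 1–3, for either choice of $D$, all $n\ge n_0$ and all $\sigma\in[0,1]$,*
$$\varepsilon_n^+(\sigma)\asymp\frac{\sigma}{\sqrt n}+\frac{\sqrt\sigma}{n}+\frac1{n^2}.$$

The difference of the two Mann–Whitney statistics, as used by DeLong et al. (1988), attains this rate. The table compares the two boundaries, with logarithms omitted.

| Rank movement | One sign | General |
|---|---|---|
| $n^{-1}\le\sigma\le1$ | $\sigma/\sqrt n$ | $\sqrt{\sigma/n}$ |
| $n^{-2}\le\sigma\le n^{-1}$ | $\sqrt\sigma/n$ | $\sigma$ |
| $\sigma\le n^{-2}$ | $n^{-2}$ | $n^{-2}$ |

Both theorems extend to unequal group sizes with a bounded ratio, because additional observations cannot increase a boundary.

### 3.3 An optimal statistic

Let $A=\int_0^1|d^*-d|$, so that $W/L\le A\le LW$. With $s(x,y)=\operatorname{sgn}\{F_1(y)-F_0(x)\}$ and its treated analogue $s^*$,
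$$A=\frac12\iint_{[0,1]^2}(1-ss^*).$$
Let $\hat s_N$ and $\hat s_N^*$ be the same signs computed from the empirical distribution functions of the first $N$ units, with $\operatorname{sgn}0=0$.

For an integer $1\le K\le n/6$, let $T_K$ be the Chebyshev polynomial of degree $K$. Define weights $w_j$ by
$$Q_K(z)=z^K\left\{\frac{1-T_K(z)}{K^2(1-z)}\right\}^2=\sum_{j=K}^{3K}w_jz^j .$$
Let $b$ be the largest even integer not exceeding $n/(3K)$. Our statistic is
$$\hat A_K=\frac12\iint\Big\{1-\Big(\sum_jw_j\hat s_{jb}\Big)\Big(\sum_jw_j\hat s^*_{jb}\Big)\Big\}.$$
It requires no density estimate and no bandwidth.

For a law $P$, let $\tau_P$ be the larger of the two mean absolute rank changes, and let $\sigma_P$ be the larger of the two root mean square rank changes. Thus $\tau_P\le\sigma_P\le\sigma$ on $\mathcal P(\sigma)$.

**Proposition 3.3 (Finite-sample guarantee).** *Under Assumption 1, for every $\beta\in(0,1)$,*
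$$\{\mathbb E(\hat A_K-A)^2\}^{1/2}\le C_\beta\left\{\sqrt{\frac{\tau_P}{nK}}+\frac1{nK}+\frac{81^K(\sigma_P+n^{-1})^\beta}{\sqrt n}\right\}.$$

For $\beta>1/2$ and persistent ranks, the bound on the standard deviation at $K=1$ is much smaller than the bound on the bias. This leaves room to take $K$ of order $\ell$. The choice can also be made from the data.

**Theorem 3.4 (Unknown dependence).** *Fix $\delta\in(0,1)$ and let $n\ge n_0$. There is a test, depending only on $L,\alpha,\delta$, that has level $\alpha$ at every null law in $\mathcal P(1)$. For every $\sigma\in[n^{-1+\delta},1]$, it has power at least $1-\alpha$ at every law in $\mathcal P(\sigma)$ with $W\ge C_\delta\sqrt{\sigma/(n\ell)}$.*

### 3.4 The plug-in statistic

Let $\hat d(x)=\inf\{y\in[0,1]:\hat F_1(y)\ge\hat F_0(x)\}$. With equal group sizes the statistic of BLX is $nV_n^2$, where
$$V_n=\Big\|\frac1n\sum_{i=1}^n\big\{\kappa(\cdot,\hat d(Y_{0i}^*))-\kappa(\cdot,Y_{1i}^*)\big\}\Big\|_{\mathcal H}.$$
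Let $c_{1-\alpha}(P)$ be the $(1-\alpha)$ quantile of their weighted chi-square law, evaluated at the true null law $P$.

**Proposition 3.5.** *Under Assumptions 1–3, let $\sigma=\sigma_n\to0$ with $n\sigma\to\infty$.*

*(i) There are null laws $P_n\in\mathcal P(\sigma)$ with $P_n(V_n>c\sqrt{\sigma/n})\to1$. Moreover, $c_{1-\alpha}(P_n)\le C\sigma^2$, so $P_n\{nV_n^2>c_{1-\alpha}(P_n)\}\to1$.*

*(ii) Suppose that $t_n$ is nonrandom and that the test $V_n>t_n$ has level $\alpha$ on $\mathcal P(\sigma)$. Then its power tends to zero along some laws in $\mathcal P(\sigma)$ with $\mathrm{MMD}\ge c\sqrt{\sigma/n}$.*

Part (i) does not contradict the limit theorem of BLX, which concerns a fixed law with a smooth post-period control density. It shows that the calibration is not uniformly valid under density bounds alone.

## 4 Conclusion

Under density bounds alone, rank persistence helps much less against general effects than against effects of one sign. The gain is $(1-\varrho)^{1/4}$, with a logarithmic correction, in place of $(1-\varrho)^{1/2}$. No amount of persistence lowers either boundary below order $n^{-2}$.

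We have not determined the logarithmic factor for general effects when $n^{-2}\ll\sigma\ll n^{-1}\log^3n$. Our tests use conservative constants that depend on $L$. The least favorable densities oscillate rapidly, so smoothness restrictions may give different rates.

## Supplement: Proofs

Assumption 3 gives $\mathrm{MMD}\le CW$. It therefore suffices to prove the upper bounds for $W$ and the lower bounds for MMD.

### S.1 Rank calculations

For either group, write $\Delta=U_1-U_0$ and
$$\psi_{u,v}=1\{U_1\le v\}-1\{U_0\le u\},\qquad m(u)=\mathbb E|\psi_{u,u}| .$$
Since the ranks are uniform,
$$\mathbb E\psi_{u,v}=v-u,\qquad\mathbb E|\psi_{u,v}|\le m(u)+|v-u|,\qquad\int_0^1m=\mathbb E|\Delta|.\tag{S1}$$
An $M$-Lipschitz function $f$ on $[0,1]$ with $f(0)=0$ satisfies $\|f\|_\infty^2\le2M\|f\|_1$. Applying this to $m$ and to $d^*-d$ gives
$$\int m^2\le C\sigma^{3/2},\qquad\int(d^*-d)^2\le CW^{3/2}.\tag{S2}$$

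Fix one unit in a sample of size $N\ge2$. Let $k_t$ count the other units below it in period $t$, and put $\hat\Delta=(k_1-k_0)/(N-1)$. Given that the unit has ranks $(u,v)$, $\hat\Delta$ is an average of $N-1$ independent copies of $\psi_{u,v}$. Hence (S1) gives
$$\mathbb E(\hat\Delta-\Delta)^2\le2\,\mathbb E|\Delta|/(N-1).\tag{S3}$$

### S.2 Proof of Proposition 3.3

The first lemma is a spectral formula of the kind studied by Karlin and McGregor (1959).

**Lemma S.1.** *Let $Z_N$ be a sum of $N$ i.i.d. variables in $\{-1,0,1\}$, equal to $\pm1$ with probabilities $p_\pm$, where $p_+\ne p_-$. Put $q=(\sqrt{p_+}-\sqrt{p_-})^2$. There is a probability measure $\nu$ on $[-(1-q),1-q]$ such that, for all $N\ge0$,*
$$\mathbb E\operatorname{sgn}Z_N=\operatorname{sgn}(p_+-p_-)\Big(1-\int x^N\,\mathrm d\nu(x)\Big).$$

*Proof.* Reversing the signs of all steps shows that $p_+\mathbb P(Z_N=-1)=p_-\mathbb P(Z_N=1)$. Therefore
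$$\mathbb E\operatorname{sgn}Z_{N+1}-\mathbb E\operatorname{sgn}Z_N=(p_+-p_-)\,\mathbb P(Z_N=0).$$
A path ending at zero has equally many steps up and down, so
$$\mathbb P(Z_N=0)=\frac1\pi\int_0^\pi x(\vartheta)^N\,\mathrm d\vartheta,\qquad x(\vartheta)=1-p_+-p_-+2\sqrt{p_+p_-}\cos\vartheta .$$
Here $|x(\vartheta)|\le1-q$. Summing the increments from $N$ onward and using the law of large numbers gives
$$\operatorname{sgn}(p_+-p_-)-\mathbb E\operatorname{sgn}Z_N=\frac{p_+-p_-}{\pi}\int_0^\pi\frac{x(\vartheta)^N}{1-x(\vartheta)}\,\mathrm d\vartheta .$$
This is the claim with a positive measure $\nu$. The case $N=0$ shows that $\nu$ has mass one. ∎

**Lemma S.2.** *Let $\Phi$ be a real functional of the sign function that is 1-Lipschitz for the $L^1([0,1]^2)$ norm. For $N\ge2$ and $\beta\in(0,1)$,*
$$\operatorname{Var}\Phi(\hat s_N)\le C_\beta(\sigma_P+N^{-1})^{2\beta}/N .$$

*Proof.* By the Efron–Stein inequality in its leave-one-out form, the variance is at most $N\,\mathbb E\|\hat s_N-\hat s_{N-1}\|_1^2$. We pass to rank coordinates, which changes areas by at most a factor $L^2$.

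The first $N-1$ units cut the two axes into spacings $I_0,\dots,I_{N-1}$ and $I_0',\dots,I'_{N-1}$. On $I_i\times I_j'$ we have $\hat s_{N-1}=\operatorname{sgn}(j-i)$. The last unit can change this sign only where $|i-j|\le1$ and its own $\psi_{u,v}$ is nonzero. These conditions force
$$\min(k_0,k_1)-1\le i\le\max(k_0,k_1)+1 .$$
Thus the number $R$ of affected rectangles is at most $3(|k_1-k_0|+3)$. By (S3), $\mathbb E(R/N)^2\le C(\sigma_P+N^{-1})^2$.

By Hölder's inequality, their total area is at most $N^{-1}(R/N)^\beta X^{1-\beta}$, where
$$X=\frac1N\sum_{|i-j|\le1}\big(N^2|I_i||I_j'|\big)^{1/(1-\beta)} .$$
Each spacing has the $\mathrm{Beta}(1,N-1)$ law, so Cauchy–Schwarz gives $\mathbb EX^2\le C_\beta$. A second use of Hölder's inequality bounds the expected squared area by $N^{-2}\{\mathbb E(R/N)^2\}^\beta(\mathbb EX^2)^{1-\beta}$. ∎

**The weights.** Since $T_K(1)=1$ and $T_K'(1)=K^2$, we have $\sum_jw_j=1$. By the Chebyshev recursion, the absolute coefficients of $T_K$ sum to at most $3^K$. Those of $(1-T_K)/(1-z)$ then sum to at most $K3^K$, so $\sum_j|w_j|\le9^K$.

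On $[0,1]$ we have $0\le1-T_K(z)\le\min\{2,K^2(1-z)\}$. Also, $e^{-y}/(1-e^{-y})^2\le y^{-2}$ for $y>0$. Hence
$$0\le Q_K(e^{-y})\le\min\{1,\,4/(K^2y)^2\}.\tag{S4}$$

**The bias.** Fix $(x,y)$ with ranks $u=F_0(x)\ne v=F_1(y)$. Then $\hat s_N(x,y)$ is the sign of a sum of $N$ copies of $\psi_{u,v}$. By (S1), Lemma S.1 applies with
$$q\ge\frac{(v-u)^2}{2\{m(u)+|v-u|\}}.$$
Since $b$ is even, the $b$th power of every point in the support of $\nu$ lies in $[0,e^{-bq}]$. Also, $b\ge n/(6K)$. By (S4),
$$\mathbb E\sum_jw_j\hat s_{jb}=s\,(1-\mathsf e),\qquad0\le\mathsf e\le\min\{1,(12/(nKq))^2\}.$$
Put $h(u)=\sqrt{m(u)/(nK)}+1/(nK)$. For $|v-u|\ge h(u)$ we get $\mathsf e\le Ch(u)^2/(v-u)^2$, and hence $\int\mathsf e\,\mathrm dv\le Ch(u)$. By Jensen's inequality and (S1),
$$\iint\mathsf e\le C\{\sqrt{\tau_P/(nK)}+1/(nK)\}.$$
The same bound holds for the treated analogue $\mathsf e^*$. The groups are independent, so $|\mathbb E\hat A_K-A|\le\frac12\iint(\mathsf e+\mathsf e^*)$.

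**The variance.** Write $\hat A_K=\sum_{j,k}w_jw_k\hat A_{jk}$, where $\hat A_{jk}=\frac12\iint(1-\hat s_{jb}\hat s^*_{kb})$. All subsample sizes lie in $[n/6,n]$. Applying Lemma S.2 to each group with the other held fixed gives
$$\operatorname{Var}\hat A_{jk}\le C_\beta(\sigma_P+n^{-1})^{2\beta}/n .$$
Minkowski's inequality contributes the factor $(\sum_j|w_j|)^2\le81^K$. ∎

### S.3 Upper bounds

**The bound $\sqrt{\sigma/(n\ell)}$ in Theorem 3.1.** This bound is needed only when $n\sigma\ell\ge1$. In that case $\ell\le C\log n$, so $K=\lceil\ell/40\rceil$ is admissible for large $n$, and $81^K\le C\sigma^{-1/8}$.

Take $\beta=3/4$ in Proposition 3.3. The first two terms are at most $C\sqrt{\sigma/(n\ell)}$. Since $1/n\le\sigma\ell$, the third is at most
$$C\sigma^{1/8}\ell^{3/4}\sqrt{\sigma/n}\le C\sqrt{\sigma/(n\ell)}.$$
Reject when $\hat A_K$ exceeds a large multiple of $\sqrt{\sigma/(n\ell)}$, and apply Chebyshev's inequality.

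**Statistics based on pairs.** For one control unit and one treated unit, let
$$\psi=1\{Y_1\le Y_1^*\}-1\{Y_0\le Y_0^*\}.$$
Let $M_1$ and $M_2$ be the averages of $\psi$ and of $|\psi|$ over all $n^2$ such pairs. Put $G=F_1(Y_1^*)-F_0(Y_0^*)$. By (S1),
$$\mathbb E(\psi\mid Y_0^*,Y_1^*)=G,\qquad|G|\le\mathbb E(|\psi|\mid Y_0^*,Y_1^*)\le|G|+m(F_0(Y_0^*)).$$
Assumption 1 gives
$$|G-(F_1\circ d^*-F_1\circ d)(Y_0^*)|\le L^2|U_1^*-U_0^*| .$$
Together with (S2), this yields
$$W/L-C\sigma\le\mathbb E|\psi|\le C(\sigma+W),\qquad\mathbb EG^2\le C(\sigma^2+W^{3/2}).$$
The upper bounds also hold with the groups exchanged. The Hoeffding decomposition and (S2) now give
$$\operatorname{Var}M_1\le C\Big\{\frac{\sigma^2+W^{3/2}}n+\frac{\sigma+W}{n^2}\Big\},\qquad\operatorname{Var}M_2\le C\Big\{\frac{(\sigma+W)^{3/2}}n+\frac{\sigma+W}{n^2}\Big\}.$$

**The bound $\sigma+n^{-2}$ in Theorem 3.1.** Reject when $M_2>C_1\sigma$. For large $C_1$, Markov's inequality gives level $\alpha$. If $W\ge C_2(\sigma+n^{-2})$ with $C_2$ large, then $\mathbb EM_2\ge W/(2L)\ge2C_1\sigma$ and $\operatorname{Var}M_2\le CC_2^{-1/2}W^2$. Chebyshev's inequality gives the power.

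**The upper bound in Theorem 3.2.** We have
$$\mathbb EM_1=\int(F_1\circ d^*-F_1\circ d)\,\mathrm d\mu_0^* .$$
This vanishes under $H_0$, and its absolute value is at least $W/L$ for an effect of one sign. Let $r_n$ be the rate in the theorem, and reject when $|M_1|>C_1r_n$. The variance is at most $Cr_n^2$ under $H_0$, and at most $CC_2^{-1/2}W^2$ when $W\ge C_2r_n$ with $C_2\ge1$. Chebyshev's inequality controls both errors. ∎

**Proof of Theorem 3.4.** Let $\beta=(1+\delta/2)/(1+\delta)$ and
$$B(K)=\sqrt{\frac{\tau_P+n^{-1}}{nK}}+\frac{81^K(\sigma_P+n^{-1/2})^\beta}{\sqrt n}.$$
Split each group into halves. On the first halves, estimate $\tau_P$ and $\sigma_P$ from the sample means and root mean squares of the $|\hat\Delta_i|$. Apply Markov's inequality to (S3), and Chebyshev's inequality to the averages of $|\Delta_i|$ and $\Delta_i^2$, using $|\Delta|\le1$. With probability at least $1-\alpha/2$,
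$$|\hat\tau-\tau_P|\le C\sqrt{\tau_P/n},\qquad|\hat\sigma-\sigma_P|\le C/\sqrt n .$$
On this event the plug-in value $\hat B(K)$ is within a constant factor of $B(K)$, for all $K$.

Let $\hat K$ minimize $\hat B$ over the values admissible for a half sample. Compute $\hat A_{\hat K}$ from the second halves. Conditioning on the first halves and using Proposition 3.3, we find $C_1$ such that, with probability at least $1-\alpha$,
$$|\hat A_{\hat K}-A|\le C_1\hat B(\hat K)\le C_\delta\min_KB(K).$$
The test that rejects when $\hat A_{\hat K}>C_1\hat B(\hat K)$ therefore has level $\alpha$. It has power at least $1-\alpha$ when $A>2C_\delta\min_KB(K)$.

If $\sigma\ge n^{-1+\delta}$, then $\sigma+n^{-1/2}\le2\sigma^{(1+\delta)/2}$. The choice $K=\lceil\delta\ell/40\rceil$ gives
$$B(K)\le C_\delta\sqrt{\sigma/(n\ell)}+C\sigma^{\delta/8}\sqrt{\sigma/n}\le C_\delta\sqrt{\sigma/(n\ell)}.\qquad∎$$

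### S.4 Lower bounds

We use Le Cam's method. Suppose that a prior on null laws and a prior on laws with $\mathrm{MMD}\ge\varepsilon$ induce sample distributions at total variation distance less than $1-2\alpha$. Then the boundary is at least $\varepsilon$. Put $\eta=(1-2\alpha)/3$.

By Assumption 3, there are a $C^2$ function $g$ with $\|g\|_{\mathcal H}=1$ and an interval $I\subset(0,1)$ on which $g'\ge c_0>0$. Fix $a\in(0,1/32]$ with $[1-10a,1+10a]\subset[1/L,L]$.

Divide $[0,1]$ into $J\ge4/|I|$ equal cells. Call a cell *active* if it lies in $I$; there are at least $|I|J/2$ active cells. Each unit picks a cell uniformly at random and has both outcomes in that cell, so its rank changes by at most $1/J$. In inactive cells the two outcomes are equal and uniform.

We describe the laws in an active cell after rescaling it to $[0,1]$. Random parameters are independent across cells. In the first two constructions, $\sigma>0$, $J=\lceil4/(|I|\sigma)\rceil$, and a unit's two outcomes are independent given its cell and the parameters.

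#### The term $\min\{\sigma/\ell^2,\sqrt{\sigma/(n\ell)}\}$

*Step 1: the laws.* Let $r=\lceil\ell\rceil+1$ and $M=(r+1)/a$. We use the classical cutoff obtained by repeated convolution (Hörmander, 1983, Section 1.3). Let $\varphi$ be the density of a sum of $r+1$ independent uniform variables on $[-1/M,1/M]$. Let $\chi$ be the convolution of $\varphi$ with $(1/4-|x-1/2|)_+$. Then $\varphi$ is supported in $[-a,a]$, $\chi$ is supported in $[1/4-a,3/4+a]$, and
$$\|\varphi^{(k)}\|_1\le M^k,\qquad\|\chi^{(k+1)}\|_\infty\le M^k\qquad(0\le k\le r).$$
Also, $\chi\le1/4$ everywhere and $\chi\ge1/16$ on $[3/8,5/8]$.

For a large constant $\Lambda$, put
$$z=\min\{1/M,\sqrt{r/(n\sigma)}\},\qquad\lambda=\Lambda r/z\asymp\max\{\ell^2,\sqrt{n\sigma\ell}\}.$$
Define $\Gamma(x)=a\lambda^{-1}\chi(x)\sin\lambda x$ and $\gamma=\Gamma'$. Since $\lambda\ge\Lambda M$, we have $|\gamma|\le2a$, $|\gamma'|\le a\lambda$ and $\int\gamma^2\ge c$.

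For $|\theta|\le a$ and a sign $\iota$ common to all cells, define two increasing bijections of $[0,1]$:
$$R_\theta(x)=x+\theta\min\{1,8x,8(1-x)\},\qquad S(x)=x+\iota\gamma(x)/\lambda .$$
The support of $\chi$ ensures that $\Gamma\circ R_\theta=\Gamma(\cdot+\theta)$. Draw $\theta\sim\varphi$ and take
$$F_0=R_\theta,\quad F_0^*=(\mathrm{id}\pm\Gamma)\circ R_\theta,\quad F_1=S^{-1},\quad F_1^*=(\mathrm{id}+\Gamma)\circ S^{-1},$$
with the same choice of $\pm$ in every active cell. All densities lie in $[1-10a,1+10a]$. The counterfactual distribution function is
$$F_0^*\circ F_0^{-1}\circ F_1=(\mathrm{id}\pm\Gamma)\circ S^{-1}.$$
Thus the plus sign gives a null law for every value of the shifts.

*Step 2: separation.* Let $x_j$ be the left ends of the active cells. With the minus sign,
$$\int g\,\mathrm d(\mu_1^*-\tilde\mu_1)=\frac2J\sum_j\int_0^1g\big(x_j+S(x)/J\big)\,\gamma(x)\,\mathrm dx,$$
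whatever the shifts. Since $g'\ge c_0$ on $I$, the values for $\iota=1$ and $\iota=-1$ differ by at least $2c_0|I|(J\lambda)^{-1}\int\gamma^2$. One choice of $\iota$ therefore gives $\mathrm{MMD}\ge c\sigma/\lambda$, which is the required order. We fix that choice under both priors.

*Step 3: derivatives of the likelihood.* Condition on the cells chosen by all units. The post-period data are then independent of the pre-period data, and they have the same law under both priors.

Consider an active cell containing $N$ units. A control baseline has density $R_\theta'$. A treated baseline has density
$$R_\theta'(x)+\partial_x\{a\lambda^{-1}\chi(x+\theta)\sin(\lambda x+\omega)\},$$
where $\omega=\lambda\theta$ for the plus sign and $\omega=\lambda\theta+\pi$ for the minus sign. Treat $\omega$ as a free parameter, and let $\mathcal L(\theta,\omega)=\prod_{i=1}^Nf_i$ be the joint density of the baselines.

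Each $f_i$ is a probability density with $f_i\ge1/2$ and $|\partial_\theta^kf_i|\le9M^{k-1}$ for $1\le k\le r$. For complex $\zeta$ with $|\zeta|=z$, put
$$p_i(\zeta)=\sum_{k=0}^r\frac{\zeta^k}{k!}\,\partial_\theta^kf_i .$$
Then $\int(p_i-f_i)=0$, and $|p_i-f_i|\le16z$ because $Mz\le1$. By Cauchy–Schwarz,
$$\|p_i\|_1^2\le\int\frac{|p_i|^2}{f_i}=1+\int\frac{|p_i-f_i|^2}{f_i}\le1+512z^2 .$$
For $k\le r$, the coefficient of $\zeta^k$ in $\prod_ip_i(\zeta)$ is $\partial_\theta^k\mathcal L/k!$. Cauchy's formula gives $\|\partial_\theta^k\mathcal L\|_1\le k!\,z^{-k}e^{256Nz^2}$. By the Leibniz rule, for every $\omega$,
$$\int\|\partial_\theta^r(\varphi\mathcal L)\|_1\,\mathrm d\theta\le(M+r/z)^re^{256Nz^2}\le(2r/z)^re^{256Nz^2}.\tag{S5}$$

*Step 4: total variation.* The function $\mathcal L$ is a trigonometric polynomial in $\omega$, say $\sum_k\mathcal L_k(\theta)e^{ik\omega}$. Each coefficient $\mathcal L_k$ also satisfies (S5). The two mixture densities in the cell differ by
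$$\int\varphi(\theta)\{\mathcal L(\theta,\lambda\theta)-\mathcal L(\theta,\lambda\theta+\pi)\}\,\mathrm d\theta=2\sum_{k\text{ odd}}\int\varphi(\theta)\mathcal L_k(\theta)e^{ik\lambda\theta}\,\mathrm d\theta .$$
Integrate by parts $r$ times. There are no boundary terms. Since $r\ge2$, the $L^1$ norm of the difference is at most $5(2/\Lambda)^re^{256Nz^2}$.

Finally, $N\sim\mathrm{Bin}(2n,1/J)$, so $\mathbb Ee^{256Nz^2}\le e^{Cn\sigma z^2}\le e^{Cr}$. Summing over at most $J\le Ce^r$ cells bounds the total variation distance by $C(C/\Lambda)^r$. This is below $\eta$ when $\Lambda$ is large. ∎

#### The terms $\sigma/\sqrt n+\sqrt\sigma/n$, with effects of one sign

We may assume that $\sigma\ge n^{-2}$, since otherwise both terms are at most $n^{-2}$. Let
$$H_\xi(x)=x+a\xi\min(x,1-x),\qquad B_0(x)=\min(x,1/2-x)_+ .$$
Draw $\xi$ uniformly from $\{-1,0,1\}$ and put $p=\xi^2-2/3$. Then $\mathbb Ep=\mathbb E\xi p=0$, while
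$$m_0:=\mathbb E\frac{p}{1+a\xi}=\frac{2a^2}{9(1-a^2)}>0 .$$
For $0\le\epsilon\le a$, take
$$F_0=\mathrm{id},\quad F_0^*=H_\xi,\quad F_1=\mathrm{id}+\epsilon\Big(\frac p{1+a\xi}-m_0\Big)B_0,\quad F_1^*=H_\xi+\epsilon pB_0 .$$
Since $H_\xi$ is linear on $[0,1/2]$,
$$F_1^*-H_\xi\circ F_1=\epsilon m_0(1+a\xi)B_0\ge0 .$$
So $\epsilon=0$ gives a null law, and $\epsilon>0$ gives an effect of one sign. Integrating against $g'$ shows that $\mathrm{MMD}\ge c\sigma\epsilon$.

After averaging over $\xi$, the joint law of the two outcomes of a single unit does not depend on $\epsilon$, in either group. Cells with one unit therefore carry no information. By convexity, a cell with $N\ge2$ units contributes at most $CN\epsilon^2$ to the Kullback–Leibler divergence between the mixtures.

The expected number of units that share their cell is at most $C\min(n,n^2\sigma)$. Take $\epsilon=c\min(n,n^2\sigma)^{-1/2}$ and apply Pinsker's inequality. ∎

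#### The term $n^{-2}$, with effects of one sign and $\sigma=0$

Take $J=\lceil\Lambda n^2\rceil$ and $d_\pm=\mathrm{id}\pm aB_0$. In every active cell let $Y_1=d(Y_0)$ and $Y_1^*=d^*(Y_0^*)$, with $Y_0$ uniform. All ranks are then preserved.

- Under the null prior, draw a fair sign $\xi$, and set $d=d^*=d_\xi$ and $F_0^*=H_\xi$.
- Under the alternative prior, $Y_0^*$ is uniform. The pair $(d,d^*)$ equals $(d_-,d_-)$, $(d_-,d_+)$ or $(d_+,d_+)$ with probabilities $(1-a)/2$, $a/2$ and $1/2$.

Under both priors, a single control unit follows each map with probability $1/2$. A single treated unit has a uniform baseline, and on $[0,1/2]$ it follows $d_\pm$ with probability $(1\pm a)/2$. On $[1/2,1]$ the two maps agree. The mixtures therefore coincide unless two units share a cell, which has probability at most $2/\Lambda\le\eta$.

For large $\Lambda$, with alternative prior probability at least $1-\eta$, at least $a|I|J/8$ cells have $d\ne d^*$. On this event $d^*\ge d$ and $\mathrm{MMD}\ge c/J$. Conditioning the prior on it adds at most $\eta$ to the total variation distance. Since $\mathcal P(0)\subset\mathcal P(\sigma)$, this completes the proofs of Theorems 3.1 and 3.2. ∎

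### S.5 Proof of Proposition 3.5

**Part (i).** Use the cells of Section S.4 with $J=\lceil4/(|I|\sigma)\rceil$. In every cell, let the two control ranks be independent and uniform. Since $n\sigma\to\infty$, we can choose $h\sim\epsilon(nJ)^{-1/2}$ so that $1/(2\pi hJ)$ is an integer. Here $\epsilon$ is a small constant.

Let $\gamma(x)=a\sin(x/h)$ on active cells and $\gamma=0$ elsewhere. For two signs $\iota_1,\iota_2$, put $S=\mathrm{id}+\iota_1h\gamma$ and
$$Y_t=S(U_t),\qquad Y_0^*=Y_1^*=S(Z),$$
where $Z$ has density $1+\iota_2\gamma$. These are four null laws in $\mathcal P(\sigma)$. We have $V_n\ge|X|$, where
$$X=\frac1n\sum_i\{g(\hat d(Y_{0i}^*))-g(Y_{1i}^*)\}.$$

Let $\hat D$ be the empirical transport map between the control ranks, so that $\hat d\circ S=S\circ\hat D$. Put
$$\phi(x)=g(x+h\gamma(x))-g(x-h\gamma(x))=2hg'(x)\gamma(x)+O(h^2).$$
Summing over the four laws gives
$$\sum_{\iota_1,\iota_2}\iota_1\iota_2\,\mathbb EX=2\int\gamma(x)\{\mathbb E\phi(\hat D(x))-\phi(x)\}\,\mathrm dx .$$
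Moreover, $\int\gamma\phi\ge c_1h$, with $c_1$ independent of $\epsilon$.

Fix a small $\delta>0$, and let $x$ lie in an active cell at distance at least $2\delta/J$ from its ends. Let $N$ be the number of controls in that cell, and let $k$ be the number of them with $U_0\le x$. With probability tending to one, uniformly in $x$, we have $n/(2J)\le N\le2n/J$ and $k/N\in[\delta,1-\delta]$.

Given such baseline ranks, $\hat D(x)$ is the $k$th of $N$ uniform order statistics in the cell. Its density is unimodal and, by Stirling's formula, at most $C_\delta\sqrt{nJ}$. One integration by parts bounds the conditional mean of $(g'\gamma)(\hat D(x))$ in absolute value by $C_\delta\epsilon$. Since $|\phi|\le Ch$ everywhere,
$$\int|\gamma(x)|\,|\mathbb E\phi(\hat D(x))|\,\mathrm dx\le h\{C\delta+C_\delta\epsilon+o(1)\}.$$
Choose first $\delta$ and then $\epsilon$ so that this is eventually below $c_1h/2$. One of the four laws then has $|\mathbb EX|\ge c_1h/4\ge c\sqrt{\sigma/n}$. Call it $P_n$.

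For every $x$, the point $\hat D(x)$ lies in the cell of $x$, or is the nearest post-period rank below that cell, or is zero if there is no such rank. Hence $\mathbb E(\hat D(x)-x)^2\le C(\sigma^2+n^{-2})$. The expected variance of $X$ given the controls is therefore $O(\sigma^2/n)$.

Also, $\hat d(x)=\int_0^11\{\hat s_n(x,y)<0\}\,\mathrm dy$. So the mean of $X$ given the controls is a $C$-Lipschitz functional of $\hat s_n$, and Lemma S.2 bounds its variance by $C\sigma^{3/2}/n$. Thus $\operatorname{Var}X=o(\sigma/n)$, which proves the first claim.

The weighted chi-square law of BLX has mean equal to twice the trace of their covariance operator. That operator averages the covariances of
$$\kappa(\cdot,d(Y_0^*))-\kappa(\cdot,Y_1^*)\qquad\text{and}\qquad\int\psi_{F_0(x),F_0(x)}\frac{\partial_2\kappa(\cdot,d(x))}{F_1'(d(x))}\,\mathrm d\mu_0^*(x).$$
Under $H_0$ these have norms at most $C|U_1^*-U_0^*|$ and $C|U_1-U_0|$. The trace is thus at most $C\sigma^2$, and Markov's inequality gives $c_{1-\alpha}(P_n)\le C\sigma^2$.

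**Part (ii).** By part (i), $t_n\ge c_2\sqrt{\sigma/n}$ for large $n$. Let $Y_0=Y_1$ and $Y_0^*$ be uniform, and set
$$Y_1^*=Y_0^*+\epsilon_n\operatorname{dist}(Y_0^*,I^c),\qquad\epsilon_n=c_3\sqrt{\sigma/n}.$$
This law belongs to $\mathcal P(0)$ for large $n$, and $\mathrm{MMD}\ge c\epsilon_n$. Here $\mathbb E|\hat d(x)-x|\le1/n$, so $V_n\le C\epsilon_n+O_P(1/n)$. For small $c_3$ this is below $t_n$ with probability tending to one. ∎

## References

Athey, S. and Imbens, G. W. (2006). Identification and inference in nonlinear difference-in-differences models. *Econometrica* 74, 431–497.

Bhattacharjee, S., Li, B. and Xue, L. (2026). A test for treatment heterogeneity under a distributional difference-in-difference framework. arXiv:2606.21840.

Bigot, J. and Gadat, S. (2010). A deconvolution approach to estimation of a common shape in a shifted curves model. *Annals of Statistics* 38, 2422–2464.

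Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Chhor, J., D'Haultfœuille, X., L'Hour, J. and Mugnier, M. (2026). Asymptotic properties of empirical quantile-based estimators. arXiv:2607.00219.

Collier, O. (2012). Minimax hypothesis testing for curve registration. *Electronic Journal of Statistics* 6. arXiv:1109.1244.

DeLong, E. R., DeLong, D. M. and Clarke-Pearson, D. L. (1988). Comparing the areas under two or more correlated receiver operating characteristic curves: a nonparametric approach. *Biometrics* 44, 837–845.

Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.

Jiao, J., Han, Y. and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory* 64, 6672–6706.

Karlin, S. and McGregor, J. (1959). Random walks. *Illinois Journal of Mathematics* 3, 66–81.

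Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association* 66, 524–533.

Torous, W., Gunsilius, F. and Rigollet, P. (2024). An optimal transport approach to estimating causal effects via nonlinear difference-in-differences. *Journal of Causal Inference* 12. arXiv:2108.05858.

Venkatraman, E. S. and Begg, C. B. (1996). A distribution-free procedure for comparing receiver operating characteristic curves from a paired experiment. *Biometrika* 83, 835–848.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.
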